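\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\eff}{\texttt{eff}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\acc}{\operatorname{acc}}

\title{{\bf The Complexity of Revenue-Optimal Efficient Auctions\\ with General Type Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

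\begin{abstract}
We study the computation of the revenue-optimal efficient combinatorial auction when the designer's knowledge of the bidders is a succinctly described, possibly disconnected, type space. Prasad, Balcan, and Sandholm characterized this auction and left its computation open. We prove that approximating its revenue within any constant factor is $\PSPACE$-hard, already for two additive bidders whose type spaces have at most two connected components. We then show how to get around this barrier with a small chance of inefficiency. For values in $[0,H]$, we give an exactly truthful randomized auction that, at every profile and with probability at least $1-\delta$, allocates efficiently and charges each bidder at least her optimal payment if all values are multiples of $\eta$, and at least that payment minus $K\eta$ if her type space has $K$ components. When winner determination is easy and the type constraints can be checked in $\NP$, the auction runs with an $\NP$ oracle in time polynomial in the input size, $H/\eta$, and $1/\delta$. Under standard complexity assumptions, the oracle is necessary and neither parameter can be replaced by its logarithm. In particular, on joint type spaces with exponentially fine values, it is $\PSPACE$-hard for any exactly truthful and individually rational auction, efficient or not, to earn $96\%$ of the optimal efficient revenue at every profile. On the same instances an approximately truthful auction does so with an $\NP$ oracle.
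\end{abstract}

\section{Introduction}

A seller who must allocate efficiently can raise her revenue only through prices. How far she can raise them depends on what she knows about the bidders, which is modeled by a \emph{type space}. For connected type spaces the best she can do is the \emph{weakest-type (WT)} refinement of the Vickrey-Clarke-Groves (VCG) mechanism~\cite{KP,BPS}. WT also comes with algorithms. For type spaces given by linear constraints, its prices can be found with polynomially many calls to a winner determination solver~\cite{BPS}, and constraint generation finds them in practice~\cite{PBScore}.

Disjunctive knowledge and discrete bids make type spaces disconnected. Prasad, Balcan, and Sandholm~\cite{PBS} showed that WT can then be beaten, and they derived the optimal efficient mechanism for arbitrary type spaces. Its prices are shortest-path distances in either of two graphs. The first has a vertex for each allocation, so it is exponentially large in a combinatorial auction. The second has a vertex for each connected component, but they give no method for finding its edge costs. They pose the computation of the optimal mechanism as an open problem.

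Combinatorial auctions are routinely run with integer programming solvers, so $\NP$-hardness would not settle this problem. The question that matters is whether a seller who has such a solver can collect the optimal revenue. We show that she cannot if she insists on exact efficiency, unless $\PSPACE$ collapses to the polynomial hierarchy $\PH$. If efficiency may fail with a small probability, then she can, with exact truthfulness, whenever values have polynomially many levels. She can also come within an inverse-polynomial additive error whenever type spaces have polynomially many components.

\subsection{Our Contributions}

Consider a combinatorial auction with $n$ bidders, $m$ items, and values in $[0,H]$. Let $\OPT(\bv)$ be the revenue of the optimal efficient mechanism at profile $\bv$. In Section~\ref{sec:model} we also define $\OPT^\eta(\bv)$, the optimal revenue when incentive constraints must hold with a safety margin $\eta$. If each bidder's type space has at most $K$ components, then $\OPT^\eta\ge\OPT-nK\eta$. Section~\ref{sec:example} gives an example showing the difficulty and the idea that overcomes it.

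In Section~\ref{sec:algorithm} we construct the \emph{random-depth auction} (Theorem~\ref{thm:main}). It is truthful whatever the bidders' attitudes to risk, and individually rational for every outcome of its coins. With probability at least $1-\delta$ it is efficient and earns at least $\OPT^\eta$, and at least $\OPT$ if values are multiples of $\eta$. It examines only paths of length $O(nH/(\eta\delta))$ and never has to identify the components.

In Section~\ref{sec:hardness} we prove that both concessions, $\delta$ and $\eta$, are needed. Theorem~\ref{thm:efficient} rules out exact efficiency for two additive bidders with a product type space and at most two components. Theorem~\ref{thm:fine} rules out arbitrarily fine values, for two bidders with monotone valuations and a joint type space, even if efficiency is dropped altogether. Its proof uses $\mathsf{IP}=\PSPACE$. The table summarizes the results. The upper bounds take time polynomial in the input size, $H/\eta$, and $1/\delta$, for type spaces presented as in Section~\ref{sec:representation}.

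\begin{center}\small
\begin{tabular}{llll}
\toprule
Truthfulness & Probability of efficiency & Revenue at every profile & Complexity\\
\midrule
exact & $1-\delta$ & $(1-\delta)\OPT^\eta$ & $\NP$ oracle (Thm.~\ref{thm:main})\\
exact & $1-2^{-2m}$ & $\Omega(1)\cdot\OPT^{\eta}$, $\eta=1/2$ & $\PSPACE$-hard (Thm.~\ref{thm:efficient})\\
exact & unconstrained & $0.96\,\OPT$ & $\PSPACE$-hard (Thm.~\ref{thm:fine})\\
up to $\eta$ & $1$ & $\OPT-n\eta$ & $\NP$ oracle (Prop.~\ref{prop:approx})\\
\bottomrule
\end{tabular}
\end{center}

The last two rows show that the step from approximate to exact truthfulness can take a problem from an $\NP$ oracle all the way to $\PSPACE$.

\subsection{Related Work}

\paragraph{Optimal Payments for a Fixed Allocation Rule}
Path formulas for truthful payments go back to Rochet~\cite{Rochet}; see also Vohra~\cite{Vohra}. Kos and Messner~\cite{KM} characterize the extremal payments on arbitrary type spaces. Our starting point is the characterization for efficient mechanisms in~\cite{PBS}. Kinoshita, Osogami, and Miyaguchi~\cite{KOM} compute minimum-budget efficient mechanisms by shortest paths when the types are listed explicitly. Our type spaces are exponentially large or infinite. The algorithms of~\cite{BPS,PBScore} handle such spaces but compute WT prices.

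\paragraph{Complexity of Payments and Revenue}
Payments can require exponentially more communication than the allocation they implement~\cite{DR,RSTWZ}. That phenomenon does not arise for the efficient rule in our hard instances, where allocations and VCG prices are easy to compute. Daskalakis, Deckelbaum, and Tzamos~\cite{DDT} prove $\#\mathsf{P}$-hardness of Bayesian optimal mechanism design, and they use interactive proofs to shift computation onto bidders. Our problem has no prior. Our first reduction builds on the $\PSPACE$-completeness of connectivity among satisfying assignments, due to Gopalan et al.~\cite{GKMP}; we prove the two-component variant that we need. Our second follows the tradition of deriving hardness of approximation from proof systems for $\PSPACE$~\cite{CFLS}.

\paragraph{Randomization and Exact Truthfulness}
Babaioff, Kleinberg, and Slivkins~\cite{BKS} also change an allocation with small probability to make payments computable. They estimate the payment integral of single-parameter domains. Nissim, Smorodinsky, and Tennenholtz~\cite{NST} make approximately truthful mechanisms exact by mixing in a strictly truthful one. That method would apply to additive bidders on a grid, but it needs every lie to incur an inverse-polynomial penalty, which is unavailable for continuous types. Our auction borrows two general ideas: choosing at random where to cut a computation, as in Baker's shifting technique~\cite{Baker}, and scaling down an infeasible allocation by a factor that does not depend on the reports~\cite{APTT,LS}.

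\section{Problem Formulation, Background, and Representation of Type Spaces}\label{sec:model}

There is a set $M$ of $m$ items. Bidder $i$'s type is a function $v_i:2^M\to[0,H]$ with $v_i(\emptyset)=0$. An allocation gives the bidders disjoint bundles and may leave items unsold. The designer knows that the profile $\bv$ lies in a joint type space $\bTheta$, whose sections are $\Theta_i(\bv_{-i})=\{v_i:(v_i,\bv_{-i})\in\bTheta\}$. As in~\cite{PBS}, mechanisms are defined on $\bTheta$, and bidder $i$ may misreport any type in her section. We fix a welfare-maximizing rule $\alpha^{\eff}$ with arbitrary tie-breaking.

\paragraph{Incentive Compatibility and Individual Rationality}
Utility is value minus payment. A randomized mechanism is \emph{incentive compatible (IC)} if, at every profile, truthful reporting maximizes each bidder's expected utility. It is \emph{individually rational (IR)} if that expected utility is nonnegative. Expectations are over the mechanism's coins only. Our lower bounds assume no more than this.

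Our auction meets stronger requirements. It is \emph{strongly IC}: the distribution of a bidder's utility under truthful reporting first-order stochastically dominates its distribution under any misreport. It is also \emph{always IR}: for every coin outcome, each payment lies between zero and the reported value of the bundle received.

\paragraph{Regrets and Surcharges}
Fix $i$ and $\bv_{-i}$, and write $\Theta_i$ for the section. For $v\in\Theta_i$ let $S(v)$ be bidder $i$'s bundle in $\alpha^{\eff}(v,\bv_{-i})$, and let $\cR=\{\emptyset\}\cup\{S(v):v\in\Theta_i\}$. The VCG price $q(T)\ge0$ of a bundle $T$ is the other bidders' maximum welfare from $M$ minus their maximum welfare from $M\setminus T$. The bundle $S(v)$ maximizes $v(T)-q(T)$, so the \emph{regret}
\[
r_v(T)=\big[v(S(v))-q(S(v))\big]-\big[v(T)-q(T)\big]
\]
is nonnegative. Also $r_v(\emptyset)\le H$.

A \emph{surcharge} is a function $h:\cR\to\mathbb{R}$ with $h(\emptyset)=0$. Charging $q(S(v))+h(S(v))$ is IC and IR exactly when
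\begin{equation}\label{eq:feasible}
h(S(v))-h(T)\le r_v(T)\qquad\forall\,v\in\Theta_i,\ T\in\cR,
\end{equation}
where $T=\emptyset$ gives the IR constraint.

\subsection{Optimal and Stable Payments}

A \emph{chain} of length $\ell$ is a sequence $v^1,\dots,v^\ell\in\Theta_i$. Put $S_0=\emptyset$ and $S_t=S(v^t)$. The chain \emph{ends at} $S_\ell$, and its \emph{cost} is $\sum_{t=1}^\ell r_{v^t}(S_{t-1})$. The empty chain ends at $\emptyset$ and costs zero.

\begin{theorem}[Optimal Efficient Payments~\cite{KM,PBS}]\label{thm:known}
Let $h^*(S)$ be the infimum cost of a chain ending at $S$. Then $h^*$ satisfies~\eqref{eq:feasible}, and no IC and IR pricing rule for $\alpha^{\eff}$ charges bidder $i$ more than $p_i^*(\bv)=q(S(v_i))+h^*(S(v_i))$.
\end{theorem}

This is the allocational characterization of~\cite{PBS}, written relative to VCG and with bundles as vertices. It is easy to check in this form. Appending $v$ to chains ending at $T$ gives~\eqref{eq:feasible}. Adding the IR constraint of $v^1$ to the IC constraints along $v^1,\dots,v^\ell,v_i$ gives the upper bound. We write $\OPT(\bv)=\sum_ip_i^*(\bv)$.

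For $\eta>0$, call a surcharge \emph{$\eta$-stable} if it satisfies~\eqref{eq:feasible} with $r_v(T)$ replaced by $(r_v(T)-\eta)^+$. In words, lying or opting out must cost the bidder at least $\eta$, or as much as it would under VCG if that is less. By the same argument, the largest $\eta$-stable surcharge $h^\eta$ is the infimum chain cost under these reduced regrets. Define $p_i^\eta$ and $\OPT^\eta$ from $h^\eta$ as above.

\begin{lemma}\label{lem:components}
If $\Theta_i(\bv_{-i})$ has at most $K$ connected components, then $p_i^\eta(\bv)\ge p_i^*(\bv)-K\eta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:feasible},
\[
h^*(S(v))=\max_{T\in\cR}\,[v(T)-q(T)]-\max_{T\in\cR}\,[v(T)-q(T)-h^*(T)].
\]
This is continuous in $v$ and takes finitely many values, so it is constant on each component (the usual revenue equivalence argument; see~\cite{CO}). Hence $h^*$ takes values $0=a_0<a_1<\dots<a_k$ with $k\le K$. Replace $a_j$ by $\sum_{l=1}^j(a_l-a_{l-1}-\eta)^+$, which is at least $a_j-K\eta$. The order of the values is weakly preserved, and a difference $\Delta>0$ between two values becomes at most $(\Delta-\eta)^+$. The new surcharge is therefore $\eta$-stable.
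\end{proof}

\subsection{Representation of Type Spaces}\label{sec:representation}

An input consists of a description of the auction, of length at least $n+m$, and a description of a profile $\bv\in\bTheta$. A family of auctions is \emph{$\NP$-presented} if the following hold.
\begin{enumerate}
\item[(P1)] The allocation $\alpha^{\eff}(\bv)$, and the rational numbers $v_i(T)$ and $q(T)$ for any given $i$ and $T$, are computable in polynomial time.
\item[(P2)] Given also $i$, bundles $S,T$, and a rational $\gamma$, deciding whether some $v\in\Theta_i(\bv_{-i})$ has $S(v)=S$ and $r_v(T)<\gamma$ is in $\NP$.
\end{enumerate}
Here are two examples.
\begin{itemize}
\item \emph{Mixed-integer constraints.} Bidders are additive, ties are broken by a fixed priority order, and $\bTheta$ is defined by a Boolean combination of linear inequalities, possibly with auxiliary integer variables. Then (P2) is a mixed-integer feasibility problem. This language expresses exclusivity constraints, conditionals, and discrete bids.
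\item \emph{Finite type spaces given by a program.} Valuations are arbitrary, types have names of polynomial length, membership in $\bTheta$ is decidable in polynomial time, and (P1) holds. The certificate for (P2) is the name of $v$.
\end{itemize}
Condition (P1) separates pricing from winner determination. If (P1) and (P2) hold only relative to a winner determination oracle, our upper bounds hold with the algorithm and its $\NP$ oracle both taken relative to it.

\section{Example Illustrating the Failure of Truncated Paths}\label{sec:example}

Bidder 2 is additive and values each of the items $1,\dots,m$ at $1$. Bidder 1 is unit-demand and has $m$ possible types. Type $v^1$ values item $1$ at $1$. For $t\ge2$, type $v^t$ values items $t-1$ and $t$ at $2$. All other item values are zero, and ties are broken so that $v^t$ wins item $t$.

The chain $v^1,\dots,v^m$ costs zero, so $h^*=0$. If any one intermediate type is deleted, the optimal surcharge on item $m$ rises to $1$, although the weakest type is unchanged. A price can thus depend on every link of a long chain. With bundles in place of single items, chains can be exponentially long.

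Suppose that we consider only chains of length at most $L<m$. The surcharge becomes $0$ on items $1,\dots,L$ and $1$ on the rest. These prices are not IC: type $v^{L+1}$ now wants item $L$, which the efficient allocation gives to Bidder 2. However, she is the only type who deviates. So although every such depth $L$ fails for some type, each type makes at most one depth fail. The next section shows that a version of this holds in every type space.

\section{Computation of a Nearly Efficient Auction}\label{sec:algorithm}

\begin{theorem}\label{thm:main}
For every joint type space $\bTheta$ with values in $[0,H]$, and all rational $\eta>0$ and $\delta\in(0,1)$, there is a strongly IC and always IR auction with the following guarantee. At every $\bv\in\bTheta$, with probability at least $1-\delta$, it implements $\alpha^{\eff}(\bv)$ and charges every bidder $i$ at least $p_i^\eta(\bv)$. On that event, bidder $i$ pays
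\begin{enumerate}
\item[(i)] at least $p_i^*(\bv)$ if all values in $\bTheta$ are integer multiples of $\eta$;
\item[(ii)] at least $p_i^*(\bv)-K\eta$ if $\Theta_i(\bv_{-i})$ has at most $K$ connected components.
\end{enumerate}
On an $\NP$-presented family, the auction runs with an $\NP$ oracle in time polynomial in the input length, $H/\eta$, and $1/\delta$.
\end{theorem}

\subsection{Bounded-Depth Menus}

Let $B=\lceil H/\eta\rceil$ and write $\lfloor r\rfloor_\eta=\eta\lfloor r/\eta\rfloor$. Fix $i$ and $\bv_{-i}$. For $L\ge1$ and $S\in\cR$, define
\[
g_L(S)=\min\Big\{\sum_{t=1}^{\ell}\big\lfloor r_{v^t}(S_{t-1})\big\rfloor_\eta\;:\;v^1,\dots,v^\ell\text{ is a chain ending at }S,\ \ell\le L\Big\}.
\]
These are the Bellman-Ford iterates for the rounded regrets. The minimum exists because the sums are nonnegative multiples of $\eta$. We have $g_L(\emptyset)=0$. Since $r_v(\emptyset)\le H$ and $\lfloor r\rfloor_\eta\ge(r-\eta)^+$,
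\begin{equation}\label{eq:monotone}
H\ge g_1(S)\ge g_2(S)\ge\dots\ge h^\eta(S)\ge0 .
\end{equation}

The \emph{menu of depth $L$} offers each $T\in\cR$ at price $q(T)+g_L(T)$. It does not depend on bidder $i$'s report. Depth $L$ is \emph{good} for $v\in\Theta_i$ if $S(v)$ maximizes her utility in this menu, and \emph{bad} otherwise. Her \emph{demand} at depth $L$ is $S(v)$ if $L$ is good, and the lexicographically first utility-maximizing bundle if $L$ is bad.

\begin{lemma}\label{lem:bad}
Every type $v\in\Theta_i$ has at most $B$ bad depths.
\end{lemma}

\begin{proof}
If $L$ is bad, some $T\in\cR$ has $g_L(T)+r_v(T)<g_L(S(v))$. Appending $v$ to a chain that attains $g_L(T)$ gives
\[
g_{L+1}(S(v))\le g_L(T)+\lfloor r_v(T)\rfloor_\eta<g_L(S(v)).
\]
So each bad depth lowers the surcharge on the fixed bundle $S(v)$ by at least $\eta$. By~\eqref{eq:monotone} this happens at most $B$ times.
\end{proof}

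The iteration may need exponentially many rounds to converge. The lemma says that any one type notices the lack of convergence in only a few of them.

\subsection{The Random-Depth Auction}

At a bad depth, the bidders' demands may overlap. Simply canceling the sale would let a bidder influence her chance of being served. We instead set aside a fixed amount of probability in which bidders are served alone.

Let $N$ be the least integer such that $N\ge2nB/\delta$ and $N+nB$ is a power of two. Given the reports, the auction draws one of the following $N+nB$ tickets uniformly at random.
\begin{itemize}
\item \emph{Common ticket $L$, for $1\le L\le N$.} Every bidder for whom $L$ is good buys her efficient bundle at its price in her menu of depth $L$.
\item \emph{Private ticket $(i,k)$, for $1\le i\le n$ and $1\le k\le B$.} If bidder $i$ has at least $k$ bad depths in $\{1,\dots,N\}$, let $L$ be the $k$th. She buys her demand at depth $L$ at its price in that menu.
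\end{itemize}
No other sales or payments take place.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} A common ticket implements part of $\alpha^{\eff}(\bv)$. A private ticket serves at most one bidder.

\emph{Incentives.} Fix $i$, $\bv_{-i}$, and any report in $\Theta_i$. For each $L\le N$, exactly one ticket sells bidder $i$ her reported demand from the menu of depth $L$. It is common ticket $L$ if the depth is good. Otherwise it is one of her private tickets, of which there are enough by Lemma~\ref{lem:bad}. The remaining $nB$ tickets give her nothing and charge nothing.

Whatever she reports, she therefore faces each of the same $N$ menus with probability exactly $1/(N+nB)$. A truthful report selects a best bundle from every one of them. Coupling two reports by depth proves strong IC. Prices are nonnegative and every menu offers $\emptyset$ for free, so the auction is always IR.

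\emph{Efficiency and revenue.} By Lemma~\ref{lem:bad}, at least $N-nB$ depths in $\{1,\dots,N\}$ are good for all bidders. One of their common tickets is drawn with probability at least $(N-nB)/(N+nB)\ge1-\delta$. The allocation is then $\alpha^{\eff}(\bv)$, and~\eqref{eq:monotone} shows that bidder $i$ pays at least $p_i^\eta(\bv)$. If all values are multiples of $\eta$, so are all regrets. Rounding then changes nothing and $g_L\ge h^*$, which gives (i). Lemma~\ref{lem:components} gives (ii).

\emph{Running time.} For $L\le N$ and $0\le k\le B$, the statement ``$S\in\cR$ and $g_L(S)\le k\eta$'' has a short certificate. It consists of bundles $\emptyset=S_0,S_1,\dots,S_\ell=S$ with $\ell\le L$, nonnegative integers $k_1,\dots,k_\ell$ with sum at most $k$, and for each $t$ a certificate from (P2) that some type $v$ has $S(v)=S_t$ and $r_v(S_{t-1})<(k_t+1)\eta$. So the oracle gives us any $g_L(S)$.

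The bidder's best utility at depth $L$ is the maximum of $v_i(T)-q(T)-k\eta$ over certified pairs $(T,k)$. By (P1) this objective is a rational computable in polynomial time. Binary search with the oracle finds the maximum, and a bit-by-bit search finds the first maximizing bundle. We can thus compute the bad depths, demands, and prices for all $i$ and all $L\le N$.
\end{proof}

For mixed-integer constraints, each oracle query can be written using at most $N$ copies of the constraints that define $\Theta_i$.

\medskip
{\em Remark.} If $\bTheta=\Theta_1\times\dots\times\Theta_n$, the auction can be kept truthful even when the designer's knowledge is wrong. If exactly one bidder reports outside her type space, sell her a best bundle from the menu of depth $L$ on each common ticket $L$, and sell nothing else. If several do, sell nothing. Each bidder then faces her random menu when the others report inside their type spaces, and gets nothing otherwise. This is strongly IC over all valuations.

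\subsection{Approximate Truthfulness and Polynomial Space}

Two further upper bounds serve as points of comparison for the next section.

\begin{proposition}\label{prop:approx}
On an $\NP$-presented family:
\begin{enumerate}
\item[(a)] There is a deterministic, efficient, IR auction that charges at least $p_i^*(\bv)-\eta$ and in which no bidder gains more than $\eta$ by lying. It runs with an $\NP$ oracle in time polynomial in the input length and $H/\eta$.
\item[(b)] $p_i^*(\bv)$ can be computed within $2^{-b}$ in space polynomial in the input length and $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f(S)$ be the minimum cost of a chain ending at $S$ when each regret $r$ is replaced by $\lfloor r\rfloor_\eta+\eta$. Then $h^*\le f\le H+\eta$. Each step costs at least $\eta$, so a minimizing chain has length at most $B+1$, and $f$ can be computed as above. Appending $v$ gives $f(S(v))\le f(T)+r_v(T)+\eta$. Hence the surcharge $(f-\eta)^+$ satisfies~\eqref{eq:feasible} for $T=\emptyset$ and violates the other constraints by at most $\eta$.

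(b) Take $\eta=2^{-b-m}$ and $L=2^m$. Removing the part of a chain between two visits to the same bundle does not raise its cost, so $g_L\le h^*\le g_L+L\eta$. The certificate for $g_L(S)\le k\eta$ can be guessed and checked one step at a time in polynomial space. Savitch's theorem and binary search complete the proof.
\end{proof}

\section{Hardness of the Optimal Efficient Mechanism}\label{sec:hardness}

Throughout this section, $\cL$ is an arbitrary language in $\PSPACE$ and $z$ is an input. We use one consequence of IC repeatedly. With the other reports fixed, let $U(v)$ be a bidder's expected truthful utility, and let $S$ be the random bundle she receives on reporting $v$. Then
\begin{equation}\label{eq:envelope}
U(v')\ge U(v)+\mathbb{E}\big[v'(S)-v(S)\big].
\end{equation}

\subsection{Hardness of Exact Efficiency}

\begin{theorem}\label{thm:efficient}
From $z$ and a rational $\theta\in(0,1/8]$, one can construct in polynomial time an auction with two additive bidders, a type space $\Theta_1\times\Theta_2$, and a profile $\bv$ with the following properties. Item values lie in $[0,2]$, and the number of items $m$ does not depend on $\theta$. The set $\Theta_2$ is a box. The set $\Theta_1$ has at most two connected components, and is cut out of a box by disjunctions of at most six conditions of the form ``item $j$ has value $c$.''
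\begin{enumerate}
\item[(a)] If $z\notin\cL$, then $\OPT(\bv)\ge\OPT^{1/2}(\bv)\ge1/2$ under every tie-breaking rule.
\item[(b)] If $z\in\cL$, then every IC and IR randomized mechanism that maximizes welfare with probability at least $1-\theta2^{-m-1}$ at each profile has expected revenue at most $2\theta$ at $\bv$.
\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:approx}(b), this shows that distinguishing $\OPT(\bv)\le1/4$ from $\OPT(\bv)\ge1/2$ is $\PSPACE$-complete. Since $\theta$ may be exponentially small, approximating $\OPT(\bv)$ within a factor $2^m$ is also $\PSPACE$-hard. On these instances the component graph of~\cite{PBS} has at most three vertices.

The \emph{solution graph} of a formula joins two satisfying assignments if they differ in exactly one variable.

\begin{lemma}\label{lem:cnf}
From $z$ one can construct in polynomial time a CNF formula $\varphi$, each clause having at most five literals on distinct variables, and solutions $s,t$ such that the solution graph has exactly two components, and $s,t$ lie in the same component if and only if $z\in\cL$.
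\end{lemma}

\begin{proof}
Equip a deterministic polynomial-space machine for $\cL$ with a step counter. Encode its configurations on $z$, and two special symbols $\mathsf{yes}$ and $\mathsf{no}$, as strings of a fixed polynomial length. Let $\mathrm{next}$ advance the machine and the counter. It sends accepting configurations to $\mathsf{yes}$, sends rejecting, timed-out, and malformed ones to $\mathsf{no}$, and fixes both symbols. Every string eventually reaches one of the two symbols. Let $G$ be the bipartite graph that joins a left string $a$ to a right string $b$ when $b\in\{a,\mathrm{next}(a)\}$. It has exactly two components, one for each symbol.

The formula has variables $\lambda,\mu$, four registers $a,a',b,b'$, and a variable for each gate of a fan-in-two circuit that tests whether $(a,b)$ is an edge of $G$. It requires $\lambda\vee\mu$ and the following:
\begin{itemize}
\item if $\lambda$, then $a_j\ne a_j'$ for all $j$;
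\item if $\mu$, then $b_j\ne b_j'$ for all $j$;
\item if $\lambda\wedge\mu$, then every gate has the correct value and the output is $1$.
\end{itemize}
Five literals per clause suffice.

The solutions with $(\lambda,\mu)=(1,0)$ form one subcube for each left vertex $a$. No two of these subcubes are adjacent, because $a_j$ and $a'_j$ cannot change separately. The same holds for $(0,1)$ and right vertices. There is one solution with $(1,1)$ for each edge $(a,b)$. Its only neighbors are obtained by flipping $\mu$ or $\lambda$, and they lie in the subcubes of $a$ and $b$. The components of the solution graph therefore correspond to those of $G$. Choose $s$ and $t$ in the left subcubes of $\mathsf{yes}$ and of the initial configuration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $\varphi$ have $k$ variables. By negating variables, assume $t=\mathbf0$. Say that $y\in[0,2]^k$ \emph{supports} the $j$th positive literal if $y_j=2$, and the $j$th negative literal if $y_j=0$. Let $Q$ be the set of points that support a literal in every clause. Let $F(y)$ be the subcube of assignments $\sigma$ with $\sigma_j=y_j/2$ whenever $y_j\in\{0,2\}$. We need two facts.
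\begin{enumerate}
\item[(F1)] If $y\in Q$, then $F(y)$ consists of solutions, and so lies in one component. Moreover, $Q$ contains the segment from $y$ to $2\sigma$ for every $\sigma\in F(y)$, since the coordinates that support literals stay fixed along it.
\item[(F2)] If $\sigma,\sigma'$ are adjacent solutions, then $Q$ contains the segment from $2\sigma$ to $2\sigma'$, since each clause has a literal that is true under both.
\end{enumerate}

The items are a \emph{prize}, numbered $0$, and items $1,\dots,k$, so $m=k+1$. Write Bidder 1's item values as $(y_0,y)$ and set
\[
\Theta_1=\big(\{0\}\times[0,2]^k\big)\cup\big([0,1]\times\{2s\}\big)\cup\big(\{1\}\times Q\big),\qquad\Theta_2=[0,1]^m .
\]
Inside $[0,1]\times[0,2]^k$, the set $\Theta_1$ is defined by ``$y_0=0$ or $y$ supports a literal of this clause'' for each clause, and ``$y_0=0$ or $y_0=1$ or $y_j=2s_j$'' for each $j$. By (F1) and (F2), $Q$ has at most two components. The other two pieces are attached at $(1,2s)$, so the same is true of $\Theta_1$. The profile is
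\[
v_1=(1,0,\dots,0),\qquad v_2=(\theta,1,\dots,1).
\]

(a) Let $C$ be the component of $\mathbf0$, so that $s\notin C$. Identify assignments with sets of non-prize items, and call a bundle \emph{expensive} if it consists of the prize and a member of $C$. Against $v_2$, give Bidder 1 the surcharge $1/2-\theta$ on expensive bundles and zero on all others. We claim that it is $1/2$-stable.

It suffices to consider a type $(y_0,y)$ whose efficient bundle is expensive, with assignment $\sigma\in C$, and a bundle $T$ that is not expensive. She wins the prize, so $y_0>0$ and $y\in Q$. Efficiency gives $\sigma\in F(y)$, so $F(y)\subseteq C$ by (F1). Hence $y\ne2s$, which forces $y_0=1$. Her regret for $T$ is the sum of $|y_j-v_2(\{j\})|$ over the items on which $T$ differs from her efficient bundle. Either $T$ omits the prize, which contributes $1-\theta$, or its assignment lies outside $F(y)$, which contributes at least $1$. The regret is thus at least $1-\theta$, proving the claim.

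At $\bv$, Bidder 1 wins the prize alone. This bundle is expensive and has VCG price $\theta$, so $p_1^{1/2}(\bv)\ge1/2$. Also $p_2^{1/2}(\bv)\ge0$.

(b) Put $\delta=\theta2^{-m-1}$. Against $v_2$, let $U$ be Bidder 1's utility in the given mechanism, and let
\[
V(y_0,y)=(y_0-\theta)^++\sum_{j=1}^k(y_j-1)^+
\]
be her VCG utility. Along a segment of $\Theta_1$ parallel to axis $j$, her probability of winning item $j$ is within $\delta$ of $\partial V/\partial y_j$, except possibly at one point. Applying~\eqref{eq:envelope} to finer and finer subdivisions shows that $U-V$ falls by at most $\delta$ times the length of the segment.

There is a path of such segments from $(0,\mathbf0)$ to $(0,2s)$, then to $(1,2s)$, and then, by (F2), to $v_1$. Its length is at most $2k+1+2^{k+1}$. Since $U(0,\mathbf0)\ge0=V(0,\mathbf0)$,
\[
U(v_1)\ge1-\theta-\delta(2k+1+2^{k+1}).
\]
The same argument for Bidder 2, moving from $(\theta,0,\dots,0)$ to $v_2$ against $v_1$, shows that her utility at $\bv$ is at least $k-\delta k$. Revenue is welfare minus utilities, and welfare at $\bv$ is at most $k+1$. So revenue is at most $\theta+\delta(3k+1+2^{k+1})\le\theta+\delta2^{k+2}=2\theta$.
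\end{proof}

\subsection{Hardness of Fine Values, With or Without Efficiency}

The random-depth auction escapes Theorem~\ref{thm:efficient} because a long path can be broken at one random place. We now build a type space in which one break recovers almost no revenue, so that an auction would have to deviate along a constant fraction of the path.

\begin{theorem}\label{thm:fine}
From $z$ one can construct in polynomial time a two-bidder auction in an $\NP$-presented family, and a profile $\bv$, with the following properties. The joint type space is finite, valuations are monotone with values in $[0,4]$, and every profile has a unique efficient allocation. Consider any IC and IR randomized mechanism, efficient or not, whose expected revenue is at least $0.96\,\OPT$ at every profile. Its expected revenue at $\bv$ is at least $2.68$ if $z\notin\cL$ and at most $2.54$ if $z\in\cL$.
\end{theorem}

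We use $\mathsf{IP}=\PSPACE$ in its form with public coins and perfect completeness. Ignored dummy bits make the two parties alternate single bits.

\begin{theorem}[\cite{LFKN,Shamir}]\label{thm:ip}
From $z$ one can compute in polynomial time an integer $D\ge4$ and a circuit $\acc$ on \emph{transcripts} $(a_1,c_1,\dots,a_D,c_D)\in\{0,1\}^{2D}$ with the following property. A \emph{strategy} chooses each $a_j$ as a function of the earlier bits, and so generates one transcript for each string of \emph{coins} $c_1,\dots,c_D$. If $z\in\cL$, some strategy has $\acc=1$ on all of its transcripts. If $z\notin\cL$, every strategy has $\acc=1$ on at most $2^D/10$ of them.
\end{theorem}

\paragraph{From Strategies to Paths}
For transcripts $y\neq x$, write $y\prec x$ if the first bit at which they differ is a coin, and that coin is $0$ in $y$. This is a strict partial order. Transcripts are pairwise comparable exactly when one strategy generates all of them. Indeed, comparability says that two transcripts that agree before $a_j$ also agree on $a_j$.

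Let $X$ consist of the transcripts, a new least element $\bot$, and a new greatest element $\top$. Put $Z=2^D+1$. Define $\pos(\bot)=0$ and $\pos(\top)=Z$, and for a transcript let $\pos(x)$ be one plus the integer with binary digits $c_1\cdots c_D$. Position strictly increases along $\prec$. Set $\acc(\top)=1$ and
\[
d(y,x)=\begin{cases}0&\text{if }y=x,\\ \big(\pos(x)-\pos(y)-0.9\acc(x)\big)/Z&\text{if }y\prec x,\\ 1&\text{otherwise.}\end{cases}
\]
For $y\ne x$ we have $0.1/Z\le d(y,x)\le1$. We regard $d(y,x)$ as the cost of an edge from $y$ to $x$.

\begin{lemma}\label{lem:paths}
If $z\notin\cL$, every path from $\bot$ to $\top$ costs at least $0.8$. If $z\in\cL$, there is a sequence $\bot=x_0\prec x_1\prec\dots\prec x_Z=\top$ such that, for all $t<Z$ and $y\in X$,
\begin{equation}\label{eq:step}
d(x_t,x_{t+1})=0.1/Z\qquad\text{and}\qquad d(y,x_{t+1})\le d(y,x_t)+1/Z .
\end{equation}
\end{lemma}

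\begin{proof}
Let $z\notin\cL$. A simple path of cost below $1$ increases along $\prec$, so one strategy generates its transcripts. At most $2^D/10$ of them are accepted. Positions telescope, and the cost is at least $1-0.9(2^D/10+1)/Z\ge0.8$.

Let $z\in\cL$. List the transcripts of an always accepted strategy by position, between $\bot$ and $\top$. Then $\pos(x_t)=t$ and $\acc(x_{t+1})=1$. This gives the equality, and also the inequality for $y=x_t$. If $y\prec x_t$, then $y\prec x_{t+1}$, and passing from $x_t$ to $x_{t+1}$ raises the position by one without lowering $\acc$. For all other $y$ we have $d(y,x_t)=1$.
\end{proof}

\paragraph{The Auction}
Encode $X$ by strings of $2D+2$ bits, using two leading bits to distinguish $\bot$, $\top$, and transcripts. There is a pair of items for each bit. The bundle $A_x$ takes from each pair the item named by the code of $x$, and $\bar A_x$ is its complement.

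Each type of Bidder 1 is specified by nonnegative values on the bundles $A_y$, $y\in X$. Her value for a bundle is the largest value of an $A_y$ that it contains, or zero if there is none. She has three kinds of types:
\begin{itemize}
\item for $x\in X$, the type $v_x$ with $v_x(A_y)=2-d(y,x)$;
\item a weak type $w$, which values $A_\bot$ at $1$ and every other $A_y$ at $0$;
\item for $x\ne\top$, a type $e_x$, which values $A_x$ at $2$, $A_\top$ at $4$, and every other $A_y$ at $3$.
\end{itemize}
Bidder 2's type $b$ values a bundle at $1$ if it meets every pair, and at $0$ otherwise. For $x\ne\top$, her type $b_x$ equals $b$ except that $b_x(\bar A_x)=1-\tau$, where $\tau=0.05/Z$. All of these valuations are monotone.

The joint type space consists of the profiles in the following table, and $\bv=(v_\top,b)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Profile & Efficient allocation & Welfare\\
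\midrule
$(v_x,b)$, $x\in X$ & $(A_x,\bar A_x)$ & $3$\\
$(w,b)$ & $(A_\bot,\bar A_\bot)$ & $2$\\
$(v_x,b_x)$, $x\ne\top$ & $(A_x,\bar A_x)$ & $3-\tau$\\
$(e_x,b_x)$, $x\ne\top$ & $(A_\top,\bar A_\top)$ & $5$\\
\bottomrule
\end{tabular}
\end{center}
Both bidders have positive value only in allocations of the form $(A_y,\bar A_y)$ with $y\in X$. Together with $\tau<0.1/Z$, this shows that the listed allocations are uniquely efficient. The profiles in the last two rows will prevent a mechanism from substituting a nearly efficient allocation at $(v_x,b)$.

The family is $\NP$-presented. A type is named by its kind and its index. The condition $A_y\subseteq S$ restricts each bit of $y$ separately. To evaluate $v_x(S)$, the only nontrivial step is to find an allowed transcript $y\prec x$ of largest position. For this, try each coin at which $y$ could first differ from $x$, and set all later coins to $1$ where allowed. (For $x=\top$, set every coin to $1$ where allowed.) With two monotone bidders, VCG prices are differences of values.

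\begin{lemma}\label{lem:surplus}
At the profiles in the last three rows of the table, $\OPT$ equals the efficient welfare. If $z\notin\cL$, then $\OPT(\bv)\ge2.8$.
\end{lemma}

\begin{proof}
By IR, $\OPT$ never exceeds the welfare, so it suffices to exhibit IC and IR prices in each section. Against $w$, $e_x$, or $v_\top$, Bidder 2 has only one possible type and can be charged her value $1$. Against $v_x$ with $x\ne\top$, both of her types win $\bar A_x$ and can be charged $1-\tau$.

Against $b_x$, Bidder 1 has types $v_x$ and $e_x$. Price $A_x$ at $2$ and $A_\top$ at $4$. Each type pays her full value, and neither gains by switching.

Against $b$, price $A_x$ at $1+\mathrm{dist}(x)$, where $\mathrm{dist}(x)\le1$ is the least cost of a path from $\bot$ to $x$. These prices are IR. They are IC for $v_x$ because $\mathrm{dist}(x)\le\mathrm{dist}(y)+d(y,x)$, and $w$ values no other offered bundle. Type $w$ pays her full value $1$. If $z\notin\cL$, type $v_\top$ pays at least $1.8$ by Lemma~\ref{lem:paths}.
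\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
If $z\notin\cL$, the revenue at $\bv$ is at least $0.96\cdot2.8>2.68$. Suppose that $z\in\cL$, and put $\varepsilon=0.04$. At a profile in the last three rows, with efficient welfare $W$, the revenue is at least $(1-\varepsilon)W$. By IR, the expected welfare loss there is at most $\varepsilon W$, and so is Bidder 1's utility.

\emph{Step 1: for $x\neq\top$, the allocation at $(v_x,b_x)$ is $(A_x,\bar A_x)$ with probability at least $1-9\varepsilon$.}
The function $e_x-v_x$ is nonnegative, and it is at least $1$ on any bundle containing some $A_y$ with $y\ne x$. Against $b_x$, type $e_x$ has utility at most $5\varepsilon$ and type $v_x$ has utility at least $0$. By~\eqref{eq:envelope}, Bidder 1 receives such a bundle at $(v_x,b_x)$ with probability at most $5\varepsilon$. An allocation that is not of the form $(A_y,\bar A_y)$ has welfare at most $2$ at this profile. Such allocations therefore have total probability at most $\varepsilon(3-\tau)/(1-\tau)\le4\varepsilon$.

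\emph{Step 2: for $x\neq\top$, Bidder 1's bundle at $(v_x,b)$ is a subset of $A_x$ with probability at least $1-9\varepsilon$.}
The function $b-b_x$ equals $\tau$ on $\bar A_x$ and zero elsewhere. Adding Bidder 2's two inequalities~\eqref{eq:envelope} between $b$ and $b_x$ gives
\[
\tau\Pr[\text{she receives }\bar A_x\text{ at }(v_x,b)]\ \ge\ \tau\Pr[\text{she receives }\bar A_x\text{ at }(v_x,b_x)].
\]
Divide by $\tau$ and apply Step 1. This step relies on exact IC, since $\tau$ is exponentially small.

\emph{Step 3: utility propagates from $w$ to $v_\top$.}
Let $U$ be Bidder 1's utility against $b$. At $(w,b)$ every inefficient allocation has welfare at most $1$, so she receives $A_\bot$ with probability at least $1-2\varepsilon$. The function $v_\bot-w$ is nonnegative and equals $1$ on $A_\bot$. By~\eqref{eq:envelope} and IR, $U(v_\bot)\ge1-2\varepsilon$.

Now take the sequence from Lemma~\ref{lem:paths}. By~\eqref{eq:step}, the function $v_{x_{t+1}}-v_{x_t}$ is at least $-0.1/Z$ on subsets of $A_{x_t}$, and at least $-1/Z$ on all bundles. Step 2 and~\eqref{eq:envelope} give
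\[
U(v_{x_{t+1}})\ge U(v_{x_t})-(0.1+9\varepsilon)/Z .
\]
Summing over the $Z$ steps yields $U(v_\top)\ge0.9-11\varepsilon=0.46$. Welfare at $\bv$ is at most $3$ and Bidder 2's utility is nonnegative, so revenue is at most $2.54$.
\end{proof}

The prices in the proof of Lemma~\ref{lem:surplus} show that $\OPT\ge1$ at every profile. So for any inverse-polynomial $\eta\le1/50$, the approximately truthful auction of Proposition~\ref{prop:approx}(a) earns $0.96\,\OPT$ everywhere on these instances, in polynomial time with an $\NP$ oracle.

\subsection{Necessity of the Resources in Theorem~\ref{thm:main}}

\begin{corollary}
Unless $\PH=\PSPACE$, neither $1/\delta$ nor $H/\eta$ can be replaced by its logarithm in the running time of Theorem~\ref{thm:main}, even with an oracle from any level of $\PH$. Unless $\NP\subseteq\mathsf{BPP}$, the oracle cannot be removed.
\end{corollary}

\begin{proof}
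Payments lie in $[0,H]$, so repeated runs estimate their expectations. Moreover, bounded-error polynomial time with an oracle in $\PH$ stays within $\PH$. For $1/\delta$, apply Theorem~\ref{thm:efficient} with $\theta=1/8$, $\eta=1/2$, $H=2m$, and $\delta=2^{-m-4}$. The expected revenue is at least $(1-\delta)/2$ in one case and at most $1/4$ in the other. For $H/\eta$, apply Theorem~\ref{thm:fine} with $\delta=0.04$ and $\eta=\tau$, noting that all values there are multiples of $\tau$.

For the oracle, take a formula on $k$ variables and two additive bidders on items $0,\dots,k$. Bidder 2's only type is $(0,2,\dots,2)$. Bidder 1's types are $(3,\mathbf0)$ and $(1,\sigma)$ for each satisfying assignment $\sigma$. Let $\eta=1$ and $\delta=1/(2k+6)$. If the formula is unsatisfiable, type $(3,\mathbf0)$ pays at least $3(1-\delta)\ge5/2$ in expectation. Otherwise, reporting some $(1,\sigma)$ gives her expected utility at least $2(1-\delta)-\delta(k+1)=3/2$, because the auction is always IR. By IC she then pays at most $3/2$ in expectation.
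\end{proof}

\section{Conclusions and Future Research}

The optimal efficient auction is $\PSPACE$-hard to compute even when the designer's knowledge has only two components. A small probability of inefficiency replaces its exponentially long paths by short ones. The resulting auction is exactly truthful and needs only an $\NP$ oracle. With high probability it collects the optimal payments for values on a polynomial grid, and nearly those payments for type spaces with polynomially many components.

Three questions remain. First, our auction sometimes serves one bidder and excludes the rest, so it does not apply to public outcomes from which no one can be excluded. Second, it is truthful in the sense of stochastic dominance, but it is not constructed as a distribution over deterministic truthful auctions. We do not know whether that stronger property is attainable with the same guarantees. Third, Theorem~\ref{thm:fine} uses a joint type space and general monotone valuations. For product type spaces or additive bidders, near-optimal welfare and revenue may be attainable with an $\NP$ oracle however fine the values are.

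\end{document}
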